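# Approximation Schemes for Dynamic Assortment Optimization with Ordering Costs under Nested and Bounded-Span Interval Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study single-period assortment and inventory planning under stock-out substitution. The number of customers has an arbitrary, explicitly given distribution, and the objective is expected profit. For nested preference lists, we give a polynomial-time approximation scheme (PTAS) with no restriction on prices, costs or margins, and we prove that the problem is NP-hard. Even without costs, only a quasi-polynomial scheme was known. We then consider interval lists that each contain at most $K$ left endpoints, a class that includes mixtures of $K$ nested models. For fixed $K$, we obtain a PTAS for revenue, a PTAS for profit when the optimal margin is at least inverse-polynomial, and a quasi-PTAS for profit in general. Finally, we show that expected revenue can be evaluated exactly in polynomial time for all interval lists, and that evaluation is #P-hard for general lists.

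**Keywords:** Assortment Planning, Newsvendor Models, Dynamic Substitution, Approximation Schemes.

## 1 Introduction

When a product sells out, its remaining customers move down their preference lists. The value of a stocked unit therefore depends on how quickly the units ahead of it are consumed. Work on approximation algorithms has mostly addressed this interaction by maximizing revenue under a capacity constraint.

The classical formulation, going back to Mahajan and van Ryzin (2001), instead charges for every unit ordered. This change defeats the usual rounding arguments. Profit may be a small difference between two large quantities, so a slight error in a sale probability can make a profitable plan lose money. In this paper, we obtain near-optimal profit under price-ordered preferences by paying for rounding errors with a few deleted units.

**Directly-related work.** For nested lists, Goyal et al. (2016) gave a PTAS for revenue when the demand has an increasing failure rate (IFR). For general demand, Segev (2019) gave a quasi-PTAS, and Aouad, Levi and Segev (2019) gave a polynomial-time $(1-1/e)$-approximation. The latter paper closes with three topics that we take up:

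- mixtures of $K$ nested models, for which it outlines an $O(\log K)$-approximation;
- newsvendor-like objectives;
- the evaluation of expected revenue under interval lists, which it leaves open.

Recent work treats more general choice models, with constant-factor guarantees for revenue. Feldman et al. (2026) turn a static $\alpha$-approximation into a $0.4328\alpha$-approximation under IFR demand. Sun and Udwani (2026) obtain $(1-1/e)^2$ for uniform prices and general demand. Their survey reports the two general-demand results above for nested lists, and recalls the evaluation question. With ordering costs, the guarantees we know of for general choice models are additive or asymptotic (e.g., Zhang et al. 2025).

### 1.1 Our results

Throughout, the demand distribution is arbitrary and is given explicitly.

**Nested choice model.** We give a deterministic PTAS for expected profit, with or without a capacity constraint (Section 2). Setting the costs to zero yields a PTAS for the revenue problem of the three papers above. That special case is already NP-hard with deterministic demand (Section 4).

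**Intervals of bounded span.** The *span* of an intervals model is the largest number of left endpoints contained in a single list. For every fixed span, we give a PTAS for revenue. For profit, the scheme is polynomial when the ratio of optimal profit to ordering cost is at least inverse-polynomial, and quasi-polynomial without this assumption. We do not obtain a PTAS for unbounded span.

**Exact evaluation.** For interval lists of any span, we compute the expected revenue of an inventory vector exactly, in polynomial time. For general lists, this task is #P-hard (Section 3).

**Techniques.** We use the shifting technique (Hochbaum and Maass 1985), and geometric grouping in the spirit of Karmarkar and Karp (1982) and Datar et al. (2002). Lemma 2.2 strengthens, for interval lists, the observation of Aouad et al. (2019, Lemma A.1) that deleting units helps those that remain. The evaluation algorithm adapts the classical decomposition of parking processes at an empty space (Konheim and Weiss 1966).

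### 1.2 Problem formulation

**Products and inventories.** There are $n$ products, with prices $p_i\ge 0$ and unit costs $c_i\ge 0$. Prices need not be monotone, so a linear salvage value of at most $\min\{p_i,c_i\}$ can be subtracted from both. A vector $U\in\mathbb Z_+^n$ is feasible if $\sum_i u_i\le C$, where $C\ge1$.

**The consumption process.** The number of customers $M$ is specified by its probabilities on $\{0,\dots,\bar M\}$. Customers draw lists from a common distribution, independently of each other and of $M$. Except in Theorem 3.2, a list is either empty or an interval $[a,b]$. A customer buys one unit of the lowest-indexed available product in her list, if there is one.

No product sells more than $\bar M$ units. We may therefore assume $C\le n\bar M$, and $C=n\bar M$ represents the uncapacitated problem.

**Objective.** We maximize
$$\Pi(U)=\mathbb E[\mathcal R(U)]-c(U),$$
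where $\mathcal R(U)$ is the revenue and $c(U)=\sum_i c_iu_i$. Let $U^*$ be an optimal vector, with value $\mathrm{OPT}\ge0$. Running times suppress a polynomial factor in the input length.

**Structural properties.** An *entry point* is the left endpoint of a list that has positive probability. Products before the first entry point never sell, and we discard them. The entry points divide the others into *segments*, each beginning at an entry point and ending just before the next.

The span $K$ is thus the largest number of segments met by one list. The nested model has a single entry point. A mixture of $K$ nested models has span at most $K$, as does any intervals model whose lists have length at most $K$.

## 2 Approximation Schemes for Bounded Span

**Theorem 2.1.** *Consider an intervals model of span $K$, and let $\epsilon,\eta\in(0,1]$. There are deterministic algorithms that compute a feasible vector $U$ with the following guarantees.*

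1. *For the nested model, $\Pi(U)\ge(1-\epsilon)\mathrm{OPT}$, in time $(n\bar M/\epsilon)^{O(1/\epsilon^3)}$.*
2. *For any $K$, $\Pi(U)\ge(1-\epsilon)\mathrm{OPT}-\eta\, c(U^*)$, in time $(n\bar M/(\epsilon\eta))^{O(K^2/\epsilon^3)}$.*
3. *For any $K$, $\Pi(U)\ge(1-\epsilon)\mathrm{OPT}$, in time $(n\bar M)^{O(K\log(2C)/\epsilon^2)}$.*

For fixed $K$ and zero costs, part 2 with $\eta=1$ is a PTAS. If $\mathrm{OPT}\ge\mu\,c(U^*)$ for a given $\mu\in(0,1]$, then $\eta=\epsilon\mu$ gives a $(1-2\epsilon)$-approximation.

### 2.1 Technical overview

**Contexts.** Order the stocked units by product index, and assume that copies of a product are sold in order. The *position* of a unit is its product index. Later units have no effect on whether a given unit is sold.

A *context* for product $v$ is a multiset $\sigma$ of positions, all at most $v$. Let $P(v\mid\sigma)$ be the probability that a unit of $v$ is sold when the units preceding it are $\sigma$. Then $\Pi(U)$ is the sum, over all units, of their *contributions* $p_vP(v\mid\sigma)-c_v$.

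Write $\sigma\preceq\sigma'$ if, for every segment $S$ and every $x\in S$, the context $\sigma$ has no more units in $S\cap[x,n]$ than $\sigma'$ has. This relation is transitive, it holds when $\sigma\subseteq\sigma'$, and it is preserved by adding the same unit to both sides.

**Lemma 2.2.** *Let $\sigma\preceq\sigma'$ be contexts for $v$. On every sequence of customers, if the unit of $v$ is sold under $\sigma'$, then it is sold under $\sigma$.*

*Proof.* We show that each customer $[a,b]$ preserves the relation between the remaining context units. This is clear if she takes nothing from $\sigma'$.

Suppose she takes a unit at position $y$ in segment $S$. Since $a$ is an entry point, this is the lowest unit of $\sigma'$ in $S$. Her earlier segments are empty under $\sigma'$, and hence under $\sigma$. There are two cases.

- If $\sigma$ has a unit in $S$ at position at most $b$, both contexts lose their lowest unit in $S$. This preserves the relation.
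- Otherwise, all units of $\sigma$ in $S$ lie above $b\ge y$. They are dominated by the units of $\sigma'$ in $S$ above $b$, which remain in stock.

Finally, a customer who reaches the unit of $v$ under $\sigma'$ finds no context unit in any segment from $a$ onward. The same then holds under $\sigma$. ∎

Consequently, every unit of $U^*$ has a nonnegative contribution, since otherwise deleting it would increase the profit.

**Selection step.** Let $r$ be the power of two in $[4/\epsilon,8/\epsilon)$. Group the segments into consecutive runs of $K$. Given an *offset* in $\{0,\dots,r-1\}$, forbid each run whose index equals the offset modulo $r$. A *window* is a maximal sequence of permitted segments. Each window has at most $Kr$ segments. No list meets two windows, so stocks in different windows do not interact.

**Lemma 2.3.** *There are an offset and a set of units of $U^*$, called* kept *units, such that:*

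1. *All kept units lie in windows, and their contributions in $U^*$ sum to at least $(1-\epsilon/2)\mathrm{OPT}$.*
2. *Any $d$ consecutive kept units of one segment have at least $\lfloor d/r\rfloor$ discarded units of $U^*$ between them.*

*Proof.* Choose the offset uniformly at random, and discard all units in forbidden segments. Also discard every $r$-th unit of $U^*$, starting from a uniformly random residue. Property 2 always holds. Each unit is discarded with probability at most $2/r$, so property 1 holds for some outcome. ∎

**Outline.** We replace the context of each kept unit by a pessimistic *surrogate* from a small family. The discarded units will compensate for this pessimism, except on very unlikely customer sequences. A longest-path computation then searches over all consistent sequences of surrogates.

### 2.2 Surrogate contexts

Let $L$ be the smallest integer such that $\xi=2^{-L}$ satisfies
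$$\beta:=3n\bar M^2\xi\le\min\{\eta,\ \epsilon/(4C)\}.$$
For part 1 of the theorem, take $\eta=1$. Note that $\log_2 (2C)\le L=O(\log(2n\bar M/(\epsilon\eta)))$.

Fix a kept unit of product $v$, and let $\sigma^*$ be its context in $U^*$. We treat each segment $S$ of its window separately. Let $x_1\le\dots\le x_N$ be the positions of the preceding kept units in $S$.

**Step 1: Grouping units.** Consider the dyadic index sets $I=\{t2^e+1,\dots,(t+1)2^e\}\subseteq[N]$, and define the *depth* $d(I)=N-\max I+1$. Call $I$ admissible if $|I|=1$ or $4r|I|\le d(I)$.

The maximal admissible sets, called *blocks*, partition $[N]$. Admissible sets stay admissible when $N$ grows, so blocks can only merge. For $j$ in block $I$, define
$$\tau_j=x_{\max I},\qquad \delta_I=\frac{1}{16r}\,2^{-\lceil 4rL/|I|\rceil}.$$
The number $\delta_I$ is a power of two and is nondecreasing in $|I|$.

**Step 2: Rounding positions.** An entry point is *active* if one of its lists meets $S$. At most $K$ entry points are active. For each active $a$, define
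$$h_a(x)=\Pr[\text{the list is }[a,b]\text{ for some }b<x],\qquad g_a(x)=h_a(v)-h_a(x),$$
$$B_a=1-\Pr[\text{the list is }[a,b]\text{ for some }b\ge v].$$
Thus $g_a(x)$ is the mass of customers entering at $a$ who accept $x$ but not $v$. We have $h_a(v)\le B_a$, and both quantities are nondecreasing in $v$.

Call a dyadic interval $J=[t2^{-e},(t+1)2^{-e})$ *$(a,\delta)$-short* if
$$|J|\le\delta\cdot\max\{h_a(v)-\sup J,\ \xi B_a\}.$$
Two products $x,x'\in S\cap[1,v]$ are *$\delta$-equivalent* if, for every active $a$, the values $h_a(x)$ and $h_a(x')$ are equal or lie in a common $(a,\delta)$-short interval. This is an equivalence relation, because dyadic intervals are nested or disjoint. Its classes are intervals of products, and they can only grow when $\delta$ or $v$ increases.

For $j\in I$, let $y_j$ be the last product in the $\delta_I$-class of $\tau_j$, and set
$$\sigma_j=\min_{j'\ge j}y_{j'}.$$
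The *surrogate* $\sigma$ consists of these positions, over all segments of the window.

Rounding preserves the order and the segment of every unit, and $x_j\le\tau_j\le\sigma_j\le y_j\le v$. In particular, $\tau_j$ and $\sigma_j$ are $\delta_I$-equivalent. Therefore, for every active $a$,
$$h_a(\sigma_j)-h_a(\tau_j)\le\delta_I\cdot\max\{g_a(\sigma_j),\ \xi B_a\}.\tag{1}$$

The two properties we need are proved in Sections 2.4 and 2.5.

**Lemma 2.4.** *(a) If consecutive kept units in a window have products $v\le v'$ and surrogates $\sigma,\sigma'$, then $\sigma+\{v\}\preceq\sigma'$.*

*(b) For every offset and permitted product $v$, a family $\mathcal F(v)$ of contexts containing all possible surrogates can be listed in time $2^{O(K^2r^3L)}$.*

**Lemma 2.5.** *The surrogate of a kept unit satisfies*
$$P(v\mid\sigma^*)-P(v\mid\sigma)\le\beta\,P(v\mid\emptyset).\tag{2}$$
*In the nested model, it satisfies the stronger bound*
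$$P(v\mid\sigma^*)-P(v\mid\sigma)\le\beta\,\bigl(P(v\mid\emptyset)-P(v\mid\sigma)\bigr).\tag{3}$$

### 2.3 Dynamic program

For each offset, build an acyclic graph as follows.

- The nodes are triples $(k,v,\sigma)$ with $k\in[C]$, $v$ permitted, and $\sigma\in\mathcal F(v)$.
- The reward of a node is $p_vP(v\mid\sigma)-c_v$, computed exactly by Theorem 3.1.
- There is an arc from $(k,v,\sigma)$ to $(k+1,v',\sigma')$ if $v'$ lies in a later window, or if $v'\ge v$ lies in the same window and $\sigma+\{v\}\preceq\sigma'$.

Over all offsets, find a maximum-reward path that starts at a node with $k=1$, allowing the empty path. Stock one unit for each of its nodes.

**The profit is at least the path reward.** By induction along the path, the true context of each unit within its window is $\preceq$ the context in its node. By Lemma 2.2, each contribution is at least the corresponding reward.

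**Some path has a large reward.** By Lemma 2.4, the kept units and their surrogates form a path. Stocking a single unit is feasible, so
$$p_vP(v\mid\emptyset)\le \mathrm{OPT}+c_v.\tag{4}$$
By (2), the reward of a kept unit falls short of its contribution in $U^*$ by at most $\beta(\mathrm{OPT}+c_v)$. With Lemma 2.3, the path has reward at least
$$(1-\epsilon/2)\mathrm{OPT}-\beta C\cdot\mathrm{OPT}-\beta\,c(U^*).$$
This proves part 2.

In the nested model, rearranging (3) and using $\beta\le1/2$ gives
$$p_v\bigl(P(v\mid\sigma^*)-P(v\mid\sigma)\bigr)\le2\beta\,p_v\bigl(P(v\mid\emptyset)-P(v\mid\sigma^*)\bigr)\le2\beta\cdot\mathrm{OPT}.$$
The last step uses (4) and $p_vP(v\mid\sigma^*)\ge c_v$. The total shortfall is at most $2\beta C\cdot\mathrm{OPT}\le(\epsilon/2)\mathrm{OPT}$, which proves part 1. Both running times follow from Lemma 2.4(b).

For part 3, omit Step 2 and use $\tau$ as the surrogate. Lemma 2.4(a) holds with the same proof. Claim 2.6 below gives $\tau\preceq\sigma^*$, so there is no shortfall. Each segment has $O(r\log(2C))$ blocks, as shown in Section 2.4. Listing the counts and block positions in all segments of a window therefore takes time $(n\bar M)^{O(Kr^2\log(2C))}$. This completes the proof of Theorem 2.1. ∎

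### 2.4 Proof of Lemma 2.4

**Consistency.** When we pass to the next kept unit, blocks can only merge. Hence $\tau_j$ and $\delta_I$ do not decrease for any old unit $j$. Since also $v'\ge v$, no $y_j$ decreases.

The unit of $v$ that joins the context receives a position at least $v$, and all previous values $y_j$ were at most $v$. Thus no $\sigma_j$ decreases, which proves (a).

**Counting blocks.** The dyadic parent of a block $I$ is either inadmissible or not contained in $[N]$. In both cases $d(I)<(8r+1)|I|$. There are therefore at most $8r+1$ blocks of each size. Hence a segment has $O(r\log(2C))$ blocks, and
$$\sum_I\log_2(K/\delta_I)=O\bigl(r^2L+r\log(2C)\log(Kr)\bigr)=O(Kr^2L).\tag{5}$$

**Counting classes.** Fix an active $a$. If $B_a=0$, then $h_a$ vanishes up to $v$ and separates no products.

Otherwise, consider the maximal $(a,1)$-short intervals that meet $[0,h_a(v)]$. They cover this range, and their lengths lie in $(\xi B_a/2,B_a]$. The parent of such an interval $J$ is not short, so $h_a(v)-\sup J<3|J|$. There are thus at most four of each length. It follows that $S$ has $O(KL)$ classes for $\delta=1$.

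Every dyadic subinterval of length $\delta|J|$ of an $(a,1)$-short interval $J$ is $(a,\delta)$-short. So each $1$-class splits into at most $K/\delta$ classes at precision $\delta$.

**Enumeration.** Within a segment, the surrogate is determined by three pieces of data:

- the count $N\le C$, which fixes the blocks;
- a nondecreasing sequence of $1$-classes, one per block, with $2^{O(r\log(2C)+KL)}$ possibilities;
- a $\delta_I$-class inside each of these, with $2^{O(Kr^2L)}$ possibilities in total, by (5).

Taking the product over at most $Kr$ segments proves (b). ∎

### 2.5 Proof of Lemma 2.5

We first show that the discarded units leave room to enlarge every block.

**Claim 2.6.** *Let $\tau^+$ be obtained from $\tau$ by adding, for each block $I$, at most $|I|/(4r)$ units at position $x_{\max I}$. Then $\tau^+\preceq\sigma^*$.*

*Proof.* Fix a segment $S$ and $x\in S$. Let $I$ be the first block with $x_{\max I}\ge x$; if there is none, there is nothing to prove. Put $d=d(I)$, so that $|I|-1\le d/(4r)$. The number of units of $\tau^+$ in $S\cap[x,n]$ is at most
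$$\Bigl(1+\frac1{4r}\Bigr)(d+|I|-1)\le\Bigl(1+\frac1{4r}\Bigr)^2d\le d+\frac dr .$$
This number is an integer, so it is at most $d+\lfloor d/r\rfloor$. The units $x_{\max I},\dots,x_N$ are $d$ consecutive kept units in $S\cap[x,n]$. By Lemma 2.3, $\sigma^*$ has at least $d+\lfloor d/r\rfloor$ units there. ∎

**Near misses.** Run the consumption process with context $\sigma$. A customer $[a,b]$ *faces* the first remaining context unit at position $a$ or later. If she faces unit $j$ and $\tau_j\le b<\sigma_j$, call her a *near miss* at $j$. She buys nothing, although she would have bought this unit before Step 2.

Call a block $I$ *overloaded* once its units have received at least $\nu_I=\lfloor|I|/(4r)\rfloor+1$ near misses. Since $\nu_I>|I|/(4r)$,
$$\binom{|I|+\nu_I-1}{\nu_I}\delta_I^{\nu_I}\le\bigl(e(4r+1)\delta_I\bigr)^{\nu_I}\le(16r\delta_I)^{\nu_I}\le\xi.\tag{6}$$

**Claim 2.7.** *Suppose that no block is overloaded after $t$ customers. If the unit of $v$ is sold by then under $\sigma^*$, it is also sold by then under $\sigma$.*

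*Proof.* Let $n_j$ count the near misses at unit $j$ among these customers. Form $\tau^+$ by replacing each unit $j$ with a group of $n_j+1$ units at position $\tau_j$.

We claim that, throughout these arrivals, group $j$ is nonempty under $\tau^+$ exactly when unit $j$ remains under $\sigma$. By induction, each customer faces corresponding units in the two systems. She buys from group $j$ exactly when, under $\sigma$, she is a near miss at $j$ or buys $j$. The group therefore empties exactly when $j$ is bought.

Hence the unit of $v$ is sold under $\sigma$ if and only if it is sold under $\tau^+$. Claim 2.6 and Lemma 2.2 complete the proof. ∎

Call a customer *interested* if her list contains $v$, and let $\Lambda$ be the probability of this event. An interested customer is never a near miss.

Let $H$ be the event that the unit is sold under $\sigma^*$ but not under $\sigma$. The left side of (2) and (3) is at most $\Pr[H]$. By Claim 2.7, on $H$ some block is overloaded before the arrival of some interested customer $t\le M$.

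**Proof of (2).** Call a near miss at $j$ from entry point $a$ *rare* if $g_a(\sigma_j)<\xi B_a$, and *ordinary* otherwise. By (1), each customer is a rare near miss with conditional probability at most $n\xi$.

Now fix a block $I$, and follow the customers who either buy from $I$ or are ordinary near misses at $I$. If entry point $a$ currently faces unit $j$, it generates a purchase of $j$ with probability at least $g_a(\sigma_j)$. By (1), each customer we follow is therefore a near miss with conditional probability at most $\delta_I$.

A near miss at $I$ is preceded by at most $|I|-1$ purchases from $I$. So the first $\nu_I$ ordinary near misses, if they occur, are among the first $|I|+\nu_I-1$ customers we follow. By (6), this has probability at most $\xi$.

There are at most $C$ blocks. Hence, for $t\le\bar M$, some block is overloaded before customer $t$ with probability at most $n\bar M\xi+C\xi\le2n\bar M\xi$. This event is independent of $M$ and of the list of customer $t$. Therefore,
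$$\Pr[H]\le\sum_{t=1}^{\bar M}\Pr[M\ge t]\cdot\Lambda\cdot2n\bar M\xi\le\beta\,\Lambda\Pr[M\ge1]\le\beta\,P(v\mid\emptyset).$$

**Proof of (3).** There is one entry point, so we drop the subscript $a$. Here $B=1-\Lambda$. If $B=0$, there are no near misses and $\Pr[H]=0$. Assume $B>0$, and write
$$g_j=g(\sigma_j),\qquad \gamma_j=h(\sigma_j)-h(\tau_j).$$

Let $E$ be the event that an interested customer arrives but the unit is not sold under $\sigma$. Then $H\subseteq E$ and $\Pr[E]=P(v\mid\emptyset)-P(v\mid\sigma)$. It suffices to show that $\Pr[H\mid E]\le\beta$ whenever $\Pr[E]>0$.

Context units are sold in order, and on $E$ every interested customer buys one of them. Condition on $E$, on $M=m$, and on the last interested customer buying unit $k$. For $j\le k$, let $t_j$ count the customers who face unit $j$ and buy nothing.

Each such customer has probability $B-g_j$. Each customer after the $k$-th purchase need only be uninterested, which has probability $B$. The purchases themselves contribute a factor that does not depend on $t_1,\dots,t_k$. The conditional law of $(t_1,\dots,t_k)$ is therefore proportional to
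$$\prod_{j\le k}\Bigl(1-\frac{g_j}{B}\Bigr)^{t_j}\cdot\mathbf 1\Bigl[\sum_{j\le k}t_j\le m-k\Bigr].\tag{7}$$
Given these counts, each non-buyer at $j$ is independently a near miss with probability $\gamma_j/(B-g_j)$. We distinguish two kinds of units.

- *Units with $g_j<\xi B$.* By (1), the near-miss probability is at most $\xi/(1-\xi)\le2\xi$. Some such unit $j\le k$ receives a near miss with probability at most $2\bar M\xi$.
- *Units with $g_j\ge\xi B$.* By (7), given all other counts, $t_j$ is a geometric variable with stopping probability $g_j/B$, conditioned on an upper bound. Exposing these counts one at a time, we can dominate them by independent, unconditioned geometric variables. For the latter, unit $j\in I$ receives at least $s$ near misses with probability $(\gamma_j/(\gamma_j+g_j))^s\le\delta_I^s$, by (1).

Take a union bound over the ways to distribute $\nu_I$ near misses among the units of $I$. By (6), units of the second kind overload $I$ by the $k$-th purchase with probability at most $\xi$. Hence
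$$\Pr[H\mid E]\le2\bar M\xi+C\xi\le\beta.\qquad∎$$

## 3 Evaluating the Expected Revenue

### 3.1 Interval lists

**Theorem 3.1.** *Under any intervals model, the sale probabilities of all $N$ units of an inventory vector can be computed exactly with $O(n^2+N^3\bar M^2)$ arithmetic operations, on numbers of polynomial length.*

We may assume $N\le n\bar M$, so this is polynomial in the input length.

*Proof.* Number the units $1,\dots,N$ in order. A customer accepts either no unit or an interval of units $[f,\ell]$. In the former case, put $f=\infty$. The *weight* of a sequence of customers is the product of their probabilities. Interleaving two disjoint classes of customers corresponds to the convolution
$$(F*G)(m)=\sum_{i=0}^m\binom mi F(i)\,G(m-i).$$

**Separation.** While unit $j$ is unsold, no customer with $f\le j$ buys a later unit. Customers with $f>j$ never buy a unit numbered $j$ or lower. Thus a sequence leaves $j$ unsold if and only if its customers with $f\le j$ do so when run alone. In that case, each of the two classes behaves as if the other were absent, and no customer has $f=j$.

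**Sold-out stretches.** Let $F_{s,t}(m)$ be the total weight of the sequences of $m$ customers, all with $f\in[s,t]$, that buy exactly the units $s,\dots,t$. Then $F_{s,s-1}(m)=\mathbf 1[m=0]$. For $s\le t$, we have $F_{s,t}(0)=0$ and
$$F_{s,t}(m)=\Pr[s\le f\le\ell\le t]\,F_{s,t}(m-1)+\sum_{j=s}^t\Pr[s\le f\le j\le\ell]\,(F_{s,j-1}*F_{j+1,t})(m-1).$$
The first term covers a last customer who buys nothing. The sum covers a last customer who buys the only remaining unit $j$ of the stretch, in which case the earlier customers separate at $j$.

**Unsold units.** Let $G_j(m)$ be the total weight of the sequences of $m$ customers, all with $f\le j$, that leave unit $j$ unsold. Put $G_0(m)=\mathbf 1[m=0]$. Separating at the last unsold unit before $j$ gives
$$G_j=\sum_{i=0}^{j-1}G_i*F_{i+1,j-1}.$$
Finally, with $R_j(m)=\Pr[f>j]^m$,
$$\Pr[\text{unit }j\text{ is unsold}\mid M=m]=(G_j*R_j)(m).$$

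The recursions involve $O(N^3)$ convolutions, each taking $O(\bar M^2)$ operations. If $Q$ is a common denominator of the list probabilities, every table entry with argument $m$ is a multiple of $Q^{-m}$ in $[0,1]$. All numbers therefore have polynomial length. ∎

### 3.2 General lists

**Theorem 3.2.** *For explicitly given general preference lists, computing $\mathbb E[\mathcal R(U)]$ exactly is #P-hard. This holds even if all lists follow a common order, $U=(1,\dots,1)$, and $M=n$.*

*Proof.* Counting the linear extensions of a finite partial order is #P-complete (Brightwell and Winkler 1991). Add a greatest element, which does not change the count. Label the elements $1,\dots,n$ consistently with the order.

A customer of type $i$ lists $i$ and all elements below it, by increasing label. Her probability is $\kappa^i/Z$, where $\kappa=1/(2n^n)$ and $Z=\sum_i\kappa^i$. Product $n$ has price $1$, and all other prices are $0$.

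The revenue is $1$ exactly when all $n$ units are sold, one to each customer. The buyer of unit $i$ has type at least $i$. Such a sequence therefore has probability at most
$$w=\kappa^{n(n+1)/2}/Z^n.$$
Equality holds exactly when every customer buys the unit of her own type, that is, when the sequence of types is a linear extension. Each of the fewer than $n^n$ other sequences that sell all units has probability at most $\kappa w$. The number of linear extensions is thus $\lfloor\mathbb E[\mathcal R(U)]/w\rfloor$. ∎

## 4 Hardness of the Nested Choice Model

**Theorem 4.1.** *The nested problem is NP-hard, even with zero costs, increasing prices, and $M=C+1$ deterministically.*

*Proof.* We start from the following problem. Given positive integers $w_1<\dots<w_n$, a target $T$, and a number $C$ in unary, is there a multiset of exactly $C$ of these integers that sums to $T$?

This problem is NP-hard. Given a Subset Sum instance with positive integers $s_1,\dots,s_C$ and target $t$, choose $D>t+C\sum_ks_k$. Use the numbers $D(C+1)^k$ and $D(C+1)^k+s_k$ for $k\in[C]$, and the target $T=t+D\sum_k(C+1)^k$. Uniqueness of base-$(C+1)$ expansions forces exactly one choice for each $k$.

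**Construction.** Put $A=Cw_n+T$ and $\kappa=1/(100CA^3)$. Choose nested lists so that a customer accepts product $i$ with probability $1-\kappa w_i$, and set
$$p_i=1+\kappa^2\bigl(Tw_i+w_i^2/2\bigr).$$
Stocking fewer than $C$ units earns less than $C$.

**Analysis.** Consider $C$ units with weights $\alpha_1\le\dots\le\alpha_C$ and total weight $x\le A$. Along an infinite sequence of customers, let $X_k$ count those who reject the $k$-th unit. These variables are independent, and $\Pr[X_k\ge s]=(\kappa\alpha_k)^s$.

The last unit is unsold exactly when $\sum_kX_k\ge2$. The probability of this event is within $(\kappa A)^3$ of
$$\kappa^2\sum_{k\le l}\alpha_k\alpha_l=\frac{\kappa^2}{2}\Bigl(x^2+\sum_k\alpha_k^2\Bigr).$$
Any other unit is unsold only if $\sum_kX_k\ge3$, which has probability at most $(\kappa A)^3$.

All prices are at most $1+2\kappa^2A^2$. The expected revenue is therefore within $5C(\kappa A)^3=\kappa^2/20$ of
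$$C+\frac{\kappa^2}{2}\bigl(T^2-(x-T)^2\bigr).$$
Hence $\mathrm{OPT}\ge C+\kappa^2(T^2/2-1/4)$ if and only if $x=T$ is attainable. ∎

## 5 Concluding Remarks

**Very thin margins.** Inequality (3) is what makes the nested scheme independent of margins, and its proof uses a single entry point. Extending it would remove the term $\eta\,c(U^*)$ from part 2 of Theorem 2.1.

**Unbounded span.** Lemma 2.2 lets us move units only within a segment. A PTAS for all interval lists would seem to require a compact summary of many segments, each depleted by its own customers.

**Dependence on the accuracy.** Theorem 4.1 establishes only weak NP-hardness. Whether the nested model admits a fully polynomial-time approximation scheme is left open.
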